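# n-Channel Lattice Quantization with Weighted-Average Decoding: Loss Exponent and Optimal Bit Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how far $K$-channel multiple-description lattice vector quantization can be improved when the labeling is arbitrary and each subset of descriptions is decoded by its own weighted average, with real and possibly negative weights. We use the high-resolution model, in which rates are given by sublattice cell volumes. Packets are lost independently with probabilities of a common order $p$, and the event that all are lost is left out.

For sublattices that are scaled copies of the central lattice, which includes every scalar design, we find the least expected distortion for every bit distribution, up to a factor independent of $p$ and of the rates. At total rate $R^*$ it is of order $p^{E}2^{-2R^*/K}$, where
$$E=K+1-\frac1K\sum_{k=1}^K\lceil2\sqrt k\,\rceil=K-\frac43\sqrt K+O(1).$$
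The design of Østergaard, Heusdens and Jensen has $E=1-1/K$. Rotating the sublattices can add at most $1/(2\sqrt K)$ to our exponent. For every $K\ge4$, equal sublattice indices give a strictly smaller exponent, even on identical channels. Finally, labelings that use the sublattices sparsely and are charged their actual entropies reach $E=K-\sum_{k\le K}1/k$, the high-rate limit of all codes for a Gaussian source.

## I. Introduction

A multiple-description lattice quantizer maps a source vector to a point of a fine lattice and labels that point by one point from each of $K$ sublattices. The labels travel in separate packets. Such index assignments were introduced in [2] and developed for two lattice descriptions in [3], [4]. For any number of descriptions, the symmetric case is treated in [5]–[8] and the asymmetric case in [1], [9].

A receiver that misses some packets outputs the average of the remaining labels in [1], [5]–[8]. In [9], each label is first multiplied by a weight that belongs to its description. The optimality results of [8], [9] are relative to these decoders.

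Østergaard, Heusdens and Jensen [1] minimize the expected distortion for given loss probabilities and total rate $R^*$. For losses of order $p$, the part of their optimum that depends on the design is of order $p^{1-1/K}2^{-2R^*/K}$. They also find that, within limits, the division of bits among the descriptions does not matter.

Much larger powers of $p$ are possible. Sending $K$ quantizations of geometrically increasing precision, and using the finest one received, already gives the exponent $(K-1)/2$. Layered coding with erasure codes [10] gives $K-H_K$, where $H_K=\sum_{k\le K}1/k$, and for a Gaussian source this is best possible at high rate [11]. That scheme gives up both lattice side codebooks and linear decoding.

In this paper we keep both, and optimize over all labelings and all subset-dependent real weights. To our knowledge, no earlier lower bound captures the cost of these two restrictions. For unrotated sublattices and comparable loss probabilities, we give a construction and a converse that match up to constants for every vector of rates (Theorem V.1).

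The best exponent is $K-\frac43\sqrt K+O(1)$, while equal indices allow only $K-\sqrt{2K}+O(1)$. Thus the bit distribution matters, and we determine its optimal shape (Theorem V.2). The remaining gap to $K-H_K$ is caused by using all points of each sublattice equally often (Theorem V.3).

The constructions borrow the layering of digits from [10] and subset-dependent linear reconstruction from quantized frames [12]. The last one also packs several integers into one real number, as in real interference alignment [13]. The converse uses a lattice point inequality of Blichfeldt [14].

## II. Preliminaries

Let $X\in\mathbb R^L$ be an i.i.d. source with differential entropy $h(X)$ per component, and write $\|x\|^2=x^Tx/L$. Fix $K\ge2$ and a lattice $\Lambda\subset\mathbb R^L$ with cells of unit volume. Description $i\in\{1,\dots,K\}$ is lost with probability $p_i$, independently of the others. We assume throughout that
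$$0<p\le p_i\le\min(\gamma p,\,1/2)$$
for a fixed $\gamma\ge1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$, $\Lambda$ and $\gamma$. The probability of receiving exactly the set $l$ is then $p(l)\asymp p^{K-|l|}$.

### A. Index assignments

A *design* has a central lattice $\Lambda_c$, which is a scaled copy of $\Lambda$ with cell volume $\nu$. It has similar sublattices
$$\Lambda_i=\delta_iO_i\Lambda\subseteq\Lambda_c,$$
where $O_i$ is orthogonal, so that the index $N_i$ satisfies $N_i\nu=\delta_i^L$. The design is *aligned* if every $O_i$ can be taken to be the identity. For $L=1$ all designs are aligned.

The source is quantized to the nearest $\lambda_c\in\Lambda_c$ and labeled by an injective map $\alpha:\Lambda_c\to\Lambda_1\times\dots\times\Lambda_K$. For some common full-rank sublattice $\Lambda_\pi$, we require $\alpha_i(\lambda_c+\lambda_\pi)=\alpha_i(\lambda_c)+\lambda_\pi$ for all $\lambda_\pi\in\Lambda_\pi$.

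From all $K$ descriptions the receiver outputs $\lambda_c$. From a nonempty proper subset $l$ it outputs
$$\hat x_l=\sum_{i\in l}a_{l,i}\,\alpha_i(\lambda_c),\qquad \sum_{i\in l}a_{l,i}=1. \tag{1}$$
The real weights $a_{l,i}$ are part of the design. The choice in [1] is $a_{l,i}=1/|l|$.

### B. Rate and distortion performance

We use the high-resolution model of [1], and our theorems are statements about the following quantities. The distortion $d_l$ is the mean of $\|x-\hat x_l\|^2$ over a cell of $\Lambda_\pi$, and
$$d_a=\sum_{l\ne\emptyset}p(l)\,d_l,\qquad R_i=h(X)-\tfrac1L\log_2(N_i\nu)=h(X)-\log_2\delta_i. \tag{2}$$
We omit the term $l=\emptyset$, which no design can change.

The actual high-resolution entropy of the $i$th label is
$$\tilde R_i=h(X)-\tfrac1L\log_2\nu_\pi+\tfrac1LH\big(\alpha_i(\lambda_c)\bmod\Lambda_\pi\big), \tag{3}$$
where $\nu_\pi$ is the cell volume of $\Lambda_\pi$ and $\lambda_c$ is uniform on $\Lambda_c/\Lambda_\pi$. We call a labeling *uniform* if it uses each point of each $\Lambda_i$ exactly $N_i$ times. Always $\tilde R_i\le R_i$, with equality for uniform labelings. Rates mean $R_i$ except in Section V-C.

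One system of inequalities will govern both the construction and the converse. A *profile* is a vector $b\in[0,1]^K$ with $b_1=1$. Put
$$r_t=b_1+\dots+b_t,\qquad F(r)=\int_0^r\lfloor v\rfloor\,dv,$$
so that $F(r)=r(r-1)/2$ at integers. For $s>0$ and $0<q\le1$, write $s_\kappa=sq^\kappa$. This will be the error allowed when $\kappa$ descriptions arrive. The inequalities are
$$\prod_{i\le t}\delta_i^{\,b_i}\le s^{r_t}q^{F(r_t)+t},\qquad t=1,\dots,K. \tag{4}$$

A binary profile cuts $\{1,\dots,K\}$ into $r=r_K$ consecutive *groups*, each starting at an index with $b_i=1$. We let $t_j$ be the last index of group $j$ and set $t_0=0$.

## III. Construction of labeling function

We split a central point into digits. Descriptions in group $j$ carry a linear combination of the first $j$ digits, each magnified as far as the side distortions permit.

Fix positive integers $c_{ik}$, $1\le i,k\le K$, with $c_{i1}=1$ and the following property. For all distinct $i_1,\dots,i_n$ and all integers $j_k$ with $k\le j_k\le K$, the matrix
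$$\big(c_{i_km}\,\mathbf 1[m\le j_k]\big)_{k,m=1}^n \tag{5}$$
is nonsingular. Such integers exist. Each of these finitely many determinants is a nonzero polynomial in the $c_{ik}$, $k\ge2$, because no other permutation gives the monomial of the diagonal. Fix also an odd prime $g$ dividing none of the $c_{ik}$. These choices depend only on $K$.

**Proposition III.1.** *Let $q\le1$, $s$ and $\delta_1\ge\dots\ge\delta_K$ be integer powers of $g$ satisfying (4) for a binary profile. There is an aligned design whose $i$th sublattice has scale at least $\delta_i$ and for which $d_l\lesssim s_{|l|}^2$ for all $l\neq\emptyset$.*

*The labeling is uniform if $\delta_i\le s_{r_i}$ for every $i$. It is also uniform if all $\delta_i$ are equal, and in that case the sublattices coincide.*

*Proof.* It suffices to treat $\Lambda=\mathbb Z$. In general, we apply the same labeling and weights to each coordinate of $\lambda_c$ in a fixed basis of $\Lambda$.

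Let $\eta_j$ be the first, and hence largest, $\delta_i$ in group $j$. All descriptions in that group use the lattice $\eta_j\mathbb Z$. At $t=t_j$, condition (4) reads
$$\sigma_j:=\frac{\eta_1\cdots\eta_j}{s_1\cdots s_{j-1}}\le s_{t_j}. \tag{6}$$

If $\eta_j>s_{j-1}$ for some $j\ge2$, merge group $j$ into group $j-1$, keeping the spacing $\eta_{j-1}$. This preserves (6), since $\sigma_{j-1}<\sigma_j\le s_{t_j}$ and each later $\sigma_k$ is multiplied by $s_{k-1}/\eta_j<1$. We may therefore assume that $M_j=s_{j-1}/\eta_j$ is a positive integer for $2\le j\le r$. Then $\sigma_j=\sigma_{j-1}/M_j$. The numbers $\theta_j=\sigma_j/\eta_j$ satisfy $\theta_1=1$ and, for $j\ge2$,
$$\theta_j=\sigma_{j-1}/s_{j-1}\le q^{\,t_{j-1}-(j-1)}\le1. \tag{7}$$

*Labels.* Take $\Lambda_c=\sigma_r\mathbb Z$, which contains every $\eta_j\mathbb Z$, and $\Lambda_\pi=\eta_1\mathbb Z$. Each central point has a unique expansion
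$$\lambda_c=\sum_{j=1}^r\sigma_jw_j,\qquad w_j\in\mathbb Z,\quad 0\le w_j<M_j\ \ (j\ge2).$$
Put $z_j=\eta_jw_j$. Then $\lambda_c=\sum_j\theta_jz_j$, and $|z_j|<s_{j-1}$ for $j\ge2$. For $i$ in group $j$, define
$$\alpha_i(\lambda_c)=\sum_{k\le j}c_{ik}z_k\in\eta_j\mathbb Z. \tag{8}$$
This map is shift invariant because $c_{i1}=1$. It is injective because one label from each group gives a nonsingular triangular system. The central error is at most $\sigma_r\le s_K$.

*Weights.* Suppose $l$ is received, with $|l|=\kappa<K$. Let $\kappa_j$ be the number of its elements in the first $j$ groups. Choose $j\in\{0,\dots,r\}$ to maximize $\kappa_j-j$, and call the maximum $e\ge0$. Discard the $e$ smallest elements of $l$. This leaves $i_1<\dots<i_n$, where $n=\kappa-e$ satisfies $\max(1,j)\le n\le r$.

Since $\kappa_{k-1}\le e+k-1$, the index $i_k$ lies in group $k$ or later. Since $\kappa_j=e+j$, the indices $i_1,\dots,i_j$ lie in the first $j$ groups.

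Solve the $n$ equations (8) for $\hat z_1,\dots,\hat z_n$, setting $\hat z_k=0$ for $k>n$. The matrix is one of the matrices (5), so its inverse is bounded. The neglected terms are $\lesssim s_n$, so $|\hat z_k-z_k|\lesssim s_n$ for all $k$. The first $j$ equations involve only $z_1,\dots,z_j$, so $\hat z_k=z_k$ for $k\le j$.

Output $\hat x_l=\sum_k\theta_k\hat z_k$. For $k>j$, (7) gives $\theta_k\le q^{t_j-j}\le q^e$. Hence
$$|\hat x_l-\lambda_c|\lesssim q^es_n=s_\kappa .$$
The output is linear in the labels. Setting every label to $1$ gives $\hat z=(1,0,\dots,0)$ and output $1$, so the weights sum to one.

*Uniformity.* In both stated cases, $\eta_{k-1}\le s_{k-1}$ for $2\le k\le r$. Thus $\eta_{k-1}/\eta_k$, a power of $g$, divides $M_k$. For uniform $\lambda_c\bmod\eta_1$, the digits $w_2,\dots,w_r$ are independent and uniform, so $c_{ik}w_k$ is uniform modulo $\eta_{k-1}/\eta_k$. By induction, the $k$th partial sum of (8) is uniform on $\eta_k\mathbb Z/\eta_1\mathbb Z$. ∎

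## IV. High-resolution analysis

We now show that (4) is necessary. Lemma IV.1 confines the errors to a thin box, whatever the weights are. Proposition IV.1 then counts labels inside the subspace that they span. The profile records how the dimension of this subspace grows as descriptions are added.

**Lemma IV.1.** *For any weights (1) there is an orthonormal basis $v_1,\dots,v_K$ of $\mathbb R^K$ with the following property. If $e\in\mathbb R^K$ satisfies $|\sum_{i\in l}a_{l,i}e_i|\le s_{|l|}$ for all nonempty proper $l$, then*
$$|v_\kappa^Te|\le2^K\sqrt K\,s_{\min(\kappa,K-1)},\qquad\kappa=1,\dots,K.$$

*Proof.* Regard $a_l$ as a vector supported on $l$. Its Euclidean length is at least $K^{-1/2}$. Let $v_\kappa$ be orthonormal eigenvectors of the quadratic form
$$Q(e)=\sum_l(a_l^Te)^2/s_{|l|}^2,$$
with eigenvalues $\omega_1\le\dots\le\omega_K$.

Fix $\kappa<K$ and let $V=(v_1,\dots,v_\kappa)$. By the Cauchy–Binet formula, the squared $\kappa\times\kappa$ minors of $V$ sum to one. Some set $l$ of $\kappa$ rows therefore has a minor of absolute value at least $2^{-K/2}$. The singular values of this submatrix are at most one, so each is at least $2^{-K/2}$. It follows that
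$$\omega_\kappa\ge\frac{|V^Ta_l|^2}{s_\kappa^2}\ge\frac1{K2^Ks_\kappa^2}.$$
The hypothesis gives $Q(e)\le2^K$. The claim follows, using $\omega_K\ge\omega_{K-1}$ for $\kappa=K$. ∎

We use Blichfeldt's inequality [14] in the following form. A convex body $B\subset\mathbb R^m$ containing $m+1$ affinely independent integer points contains at most $m!\operatorname{vol}(B)+m$ integer points. Since then $\operatorname{vol}(B)\ge1/m!$, this number is at most $(m+1)!\operatorname{vol}(B)$.

**Proposition IV.1.** *There is a constant $C$ such that every design, with its descriptions in any order, satisfies (4) for some profile, with $q=\sqrt p$ and $s^2=Cd_a/p^K$. For an aligned design the profile can be taken to be binary.*

*Proof.* We have $d_l\lesssim d_ap^{|l|-K}$. If $C$ is large, Markov's inequality gives a $\Lambda_\pi$-periodic set $G$ of density at least $1/2$ on which $\|x-\hat x_l\|\le s_{|l|}$ for every $l\ne\emptyset$. Let $G_\rho$ be its intersection with the ball of radius $\rho$. We take $\rho$ sufficiently large for the given design, so in particular $\operatorname{vol}(G_\rho)\gtrsim\rho^L$ and $\rho\ge s_1$. Write $u_i(x)$ for the $i$th label of $x$.

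Let $P:\mathbb R^L\to\mathbb R^n$ be the identity, with $n=L$. For an aligned design, we also allow $P$ to be any coordinate functional of a fixed basis of $\Lambda$, with $n=1$. In either case, $Pu_i$ is described by $n$ integer coordinates, which are linear functionals of $Pu_i$ of norm $\lesssim1/\delta_i$. Let $\mathcal M_t(P)$ be the number of values of $(Pu_1,\dots,Pu_t)$ on $G_\rho$.

*The profile.* Regard the $Kn$ integer coordinates as real functions on $G$. Go through them in order of increasing $i$, keeping each one that is linearly independent of those already kept. Let $nb_i$ be the number kept from description $i$.

Since $u_1(x)-x$ is bounded and $G$ has positive density, no nonzero linear functional vanishes on $u_1(G)$. Thus $b_1=1$. If $n=1$, the profile is binary.

*Upper bound on the count.* The first $m=nr_t$ kept functions determine $(Pu_1,\dots,Pu_t)$. They map $G_\rho$ onto $\mathcal M_t(P)$ integer points, which span $\mathbb R^m$ when $\rho$ is large.

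Write $Pu_i=Px+P(u_i-x)$, and apply Lemma IV.1 to each of the $n$ Euclidean coordinates of the second term. For $x\in G_\rho$, the tuple $(Pu_i)_{i\le K}$ lies in a fixed Minkowski sum of segments centered at zero. There are $n$ segments for each of the length bounds
$$\rho,\ s_1,\ s_2,\ \dots,\ s_{K-1},\ s_{K-1},$$
up to constant factors.

Multiply each kept coordinate by its $\delta_i$. The resulting linear map to $\mathbb R^m$ has bounded norm, so the images of the segments obey the same length bounds. The volume of a sum of segments in $\mathbb R^m$ is the sum of the absolute determinants of all choices of $m$ segments. Up to a constant, it is therefore at most the product of the $m$ largest length bounds,
$$\rho^n\prod_{k=n}^{m-1}s_{\lfloor k/n\rfloor}=\big(\rho\,s^{r_t-1}q^{F(r_t)}\big)^n.$$
After undoing the scaling, we have a convex body containing the origin and our spanning set of integer points. Blichfeldt's inequality gives
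$$\mathcal M_t(P)^{1/n}\lesssim\rho\,s^{r_t-1}q^{F(r_t)}\prod_{i\le t}\delta_i^{-b_i}. \tag{9}$$

*Lower bound on the count.* If $t<K$, then by (1) the tuple $(Pu_1,\dots,Pu_t)$ determines $P\hat x_{\{1,\dots,t\}}$. Hence $\mathcal M_t(P)$ balls of radius $\lesssim s_t$ cover $PG_\rho$. This set has $n$-dimensional measure $\gtrsim\rho^n$, so
$$\mathcal M_t(P)^{1/n}\gtrsim\rho/s_t. \tag{10}$$

When $P$ is the identity, the same argument applies to $t=K$. For an aligned design, the product of $\mathcal M_K(P)$ over the $L$ coordinate functionals is at least $\mathcal M_K(I)\gtrsim(\rho/s_K)^L$. One of these functionals therefore satisfies (10) for $t=K$ as well, and we choose it.

Combining (9) and (10) gives (4) up to a constant factor. Since $r_t\ge1$, enlarging $C$ absorbs that factor. ∎

## V. Optimal quantizers

### A. Prescribed side rates

**Theorem V.1.** *Let $R_1\le\dots\le R_K$. Over aligned designs whose $i$th rate is at most $R_i$,*
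$$\inf d_a\asymp\min_b\ \max_{1\le t\le K}\ p^{\,K-\frac t{r_t}-\frac{r_t-1}2}\ 2^{\,2\left(h(X)-\frac1{r_t}\sum_{i\le t}b_iR_i\right)},$$
*where $b$ ranges over binary profiles.*

*Proof.* Put $\delta_i=2^{h(X)-R_i}$ and $q=\sqrt p$. The right side is the least $p^Ks^2$ for which (4) holds with a binary profile. An admissible design has scales at least $\delta_i$, so Proposition IV.1 gives the lower bound.

For the upper bound, round $q$ and each $\delta_i$ up to the nearest power of $g$, and replace $s$ by the least power of $g$ that is at least $gs$. This preserves (4) and changes each $s_\kappa$ by a bounded factor. Proposition III.1 gives $d_a\lesssim\sum_\kappa p^{K-\kappa}s_\kappa^2\lesssim p^Ks^2$. ∎

### B. Prescribed total rate

Let $\sum_iR_i=R^*$ and $\Delta=2^{2(h(X)-R^*/K)}$. The ratio $d_a/\Delta$ is unchanged when a design is rescaled, so any $R^*$ can be met exactly.

Sort the descriptions by rate and write $\delta_i=sq^{y_i}$ with $q=\sqrt p$. If $\bar y$ is the mean of the $y_i$, then
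$$p^Ks^2=p^{K-\bar y}\Delta, \tag{11}$$
and (4) becomes
$$y_1\le\dots\le y_K,\qquad\sum_{i\le t}b_iy_i\ge F(r_t)+t\quad(1\le t\le K). \tag{12}$$
It remains to minimize $\bar y$. Define
$$\Phi_K=\sum_{k=1}^K\big(\lceil2\sqrt k\,\rceil-1\big),\qquad\Psi_K=\min_{r\in\{1,\dots,K\}}\Big(\frac Kr+\frac{r-1}2\Big).$$
Then $\Phi_K/K=\frac43\sqrt K+O(1)$ and $\Psi_K=\sqrt{2K}+O(1)$. In this subsection, the constants in $O(\cdot)$ are absolute.

**Lemma V.1.** *The solutions of (12) have the following properties.*

1. *Over binary profiles, the minimum of $\sum_iy_i$ is $\Phi_K$. It is attained by integers $y_i\ge r_i$.*
2. *Every minimizer in part 1 has $y_i=2\sqrt K-\sqrt{K-i}+O(1)$.*
3. *The least constant solution is $y_i=\Psi_K$, over all profiles and also over binary profiles. For $K\ge4$ we have $K\Psi_K>\Phi_K$.*
4. *For every profile, $\sum_iy_i\ge\Phi_K-\sqrt K/2$.*

*Proof.* *Part 1.* First minimize
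$$f(n)=\sum_{j\ge1}n_j(n_j+j-1)$$
over nonnegative integer sequences with sum $K$. Raising $n_j$ from $m-1$ to $m$ costs $2m+j-2$. Exactly $\lfloor(v+1)^2/4\rfloor$ of these increments cost at most $v$, so the $k$th cheapest costs $\lceil2\sqrt k\,\rceil-1$. A minimizer takes $K$ cheapest increments, and thus $\min f=\Phi_K$. With $Z=\lceil2\sqrt K\,\rceil-1$, every minimizer satisfies
$$2n_j+j\ge Z\ \text{ for all }j,\qquad 2n_j+j-2\le Z\ \text{ if }n_j>0. \tag{13}$$

By (13), its support is an initial segment, on which $n_j+j-1$ is nondecreasing. Take groups of sizes $n_j$ and put $y_i=n_j+j-1\ge j$ in group $j$. This solves (12) with sum $\Phi_K$.

Conversely, take any solution with a binary profile. Let $n_1,\dots,n_r$ be the group sizes, and let $Y_j$ be the first $y_i$ in group $j$. At $t=t_j$, (12) reads
$$\sum_{k\le j}Y_k\ge\sum_{k\le j}(n_k+k-1). \tag{14}$$

Let $\mu_1\ge\dots\ge\mu_r\ge1$ be the slopes of the least concave majorant of the points $(j,t_j)$, $0\le j\le r$. Call a maximal interval on which $\mu$ is constant a *block*. On each block, $\mu$ equals the mean of $n$. Round $\mu$ to an integer sequence $\tilde n$ with the same block sums, rounding the earlier entries of each block up and the later ones down. We claim that
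$$\sum_iy_i\ge\sum_jn_jY_j\ge\sum_j\mu_jY_j\ge\sum_j\mu_j(n_j+j-1)=f(\mu)\ge f(\tilde n)\ge\Phi_K. \tag{15}$$

The first inequality holds because $y$ is nondecreasing. The second is summation by parts: $Y$ is nondecreasing, and the partial sums of $\mu$ dominate those of $n$, with equal totals. The third is summation by parts with (14), since $\mu$ is positive and nonincreasing. The equality holds block by block.

Finally, a block of length $m$ on which $\mu$ has fractional part $\varphi$ contributes
$$\tfrac12\varphi(1-\varphi)\,m(m-2) \tag{16}$$
to $f(\mu)-f(\tilde n)$. This is nonnegative, because $m=1$ forces $\varphi=0$. This proves (15).

*Part 2.* Suppose equality holds throughout (15). Then $\tilde n$ satisfies (13), so $Z-1\le r\le Z$ and $\tilde n_j=(Z-j)/2+O(1)$ for $j\le r$. Every block has length at most three: by (16) if $\varphi\ne0$, and by (13) if $\varphi=0$.

Equality also forces $y_i=Y_j$ throughout group $j$, and equality in (14) at the end of each block. The mean of $Y$ on the block containing $j$ is therefore $(Z+j)/2+O(1)$. By monotonicity, a neighboring block bounds the entries of this block from one side, and the mean then bounds them from the other. Hence $Y_j=(Z+j)/2+O(1)$. If there is only one block, then $K$ is bounded and the claim follows from $1\le y_i\le\Phi_K$.

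The tail sums of $n$ and $\tilde n$ agree at block ends. For $i$ in group $j$, this gives
$$K-i=(Z-j)^2/4+O(Z-j+1).$$
Thus $\sqrt{K-i}=(Z-j)/2+O(1)$, and $y_i=Z-\sqrt{K-i}+O(1)$.

*Part 3.* A constant solution satisfies $y\ge(F(r_K)+K)/r_K$. The function $(F(r)+K)/r$ is monotone between consecutive integers, so $y\ge\Psi_K$. For the minimizing integer $r$, take $b_1=\dots=b_r=1$ and all other entries zero. Then $y=\Psi_K$ solves (12), where the constraints with $t\le r$ follow from $\Psi_K\ge(r+1)/2$.

Suppose that $K\ge4$ and $K\Psi_K=\Phi_K$. This profile has group sizes $(1,\dots,1,K-r+1)$ and hence a single block, so $r\le3$. The four cheapest increments include the first increment of $n_3$, so $r=3$. By (16), $\tilde n=(K/3,K/3,K/3)$ with $K/3\ge2$. Now (13) gives $Z\ge5$ at $j=3$ and $Z\le4$ at $j=4$, a contradiction.

*Part 4.* With $r_0=0$, (12) says that
$$\sum_{i\le t}\int_{r_{i-1}}^{r_i}(y_i-\lfloor v\rfloor)\,dv\ge t.$$
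The numbers $(Z-y_i)_+$ are nonnegative and nonincreasing. Summation by parts gives
$$\sum_i(Z-y_i)_+\le\sum_i\int_{r_{i-1}}^{r_i}(Z-y_i)_+(y_i-\lfloor v\rfloor)\,dv\le\sum_{k=1}^Z\frac{k^2}4,$$
since the integrand is at most $(Z-\lfloor v\rfloor)_+^2/4$. The count of increments in part 1 gives $\Phi_K=KZ-\sum_{k=1}^Z\lfloor k^2/4\rfloor$. Therefore $\sum_iy_i\ge\Phi_K-Z/4\ge\Phi_K-\sqrt K/2$. ∎

**Theorem V.2.** *Let $E_K=K-\Phi_K/K$, and consider designs with $\sum_iR_i=R^*$.*

1. *Over aligned designs, $\inf d_a\asymp p^{E_K}\Delta$.*
2. *Every design, aligned or not, has $d_a\gtrsim p^{E_K+1/(2\sqrt K)}\Delta$.*
3. *Over designs with equal indices, aligned or not, $\inf d_a\asymp p^{K-\Psi_K}\Delta$. For $K\ge4$ this exponent is strictly less than $E_K$.*
4. *Suppose a family of aligned designs attains the order in part 1 as $p\to0$. With the rates in increasing order, every limit point of*
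$$\frac{R_i-R^*/K}{\frac12\log_2(1/p)}$$
*is within an absolute constant of $\frac23\sqrt K-\sqrt{K-i}$.*

*The orders in parts 1 and 3 are attained by uniform labelings.*

*Proof.* The lower bounds follow from Proposition IV.1, (11) and Lemma V.1.

To attain part 1, round $\sqrt p$ up to a power $q$ of $g$. Apply Proposition III.1 with $s=1$ and $\delta_i=q^{y_i}$, using the integers $y_i\ge r_i$ of Lemma V.1. To attain part 3, use $y_i=\Psi_K$ and round as in Theorem V.1. Both labelings are uniform. Rescale them to total rate $R^*$.

For part 4, define $y$ using the $s$ of Proposition IV.1. By (11), $\sum_iy_i\to\Phi_K$. Since $y_i\ge1$, these vectors are bounded. There are finitely many binary profiles, so every limit point is a minimizer in Lemma V.1. The displayed ratio equals $y_i-\bar y$, and part 2 of the lemma gives the claim. ∎

Part 3 concerns a single design. One can still equalize the average loads by permuting the channels of an unbalanced design over time.

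### C. Nonuniform labelings

For a nonuniform labeling, the entropies (3) can be much smaller than the rates (2). This suffices to reach the exponent of layered erasure coding, still with the decoders (1).

**Theorem V.3.** *There are aligned designs with $\sum_i\tilde R_i=R^*$ and $d_a\lesssim p^{K-H_K}\Delta$.*

*Proof.* Again it suffices to take $\Lambda=\mathbb Z$. Choose $q\asymp\sqrt p$ of the form $2^{-mK!}$ with an integer $m\ge1$. Set
$$s=1,\qquad T_\kappa=q^{-1/\kappa},\qquad\eta_\kappa=s_{\kappa-1}/T_\kappa.$$
All these numbers are powers of two, and $\eta_1=s_1$.

We first find $\theta_1=1$ and $\theta_2,\dots,\theta_K\in[0,1]$ with the following property. For $2\le\kappa\le K$ and $|v|\le T_\kappa$, some $w\in\mathbb Z^\kappa$ satisfies
$$\Big|v-\sum_{k\le\kappa}\theta_kw_k\Big|\le\tfrac13T_\kappa^{1-\kappa},\qquad |w_k|\lesssim T_\kappa. \tag{17}$$

This is a standard transference argument. Draw $\theta_2,\dots,\theta_K$ independently and uniformly. For $N\ge1$, consider the lattice of unit determinant formed by the points
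$$\Big(N^{\kappa-1}\sum_{k\le\kappa}\theta_kw_k,\ \frac{w_2}N,\ \dots,\ \frac{w_\kappa}N\Big),\qquad w\in\mathbb Z^\kappa.$$
Let $\varepsilon=1/(K3^K)$. A nonzero point of maximum norm below $\varepsilon$ must have $(w_2,\dots,w_\kappa)\ne0$. There are at most $(3\varepsilon N)^{\kappa-1}$ candidates for this vector, and each gives such a point with probability at most $2\varepsilon N^{1-\kappa}$. A short point therefore exists with probability less than $1/K$.

By Minkowski's second theorem [15], the product of the successive minima in the maximum norm is at most one. If there is no short point, the covering radius is thus at most $C_1=K\varepsilon^{1-K}$. Take $N=3C_1T_\kappa$ for each $\kappa$. By the union bound, one choice of $\theta$ works for all $\kappa$. Approximating $(N^{\kappa-1}v,0,\dots,0)$ by a lattice point gives (17).

Now take $\Lambda_i=\Lambda_c=s_K\mathbb Z$ and $\Lambda_\pi=s_1\mathbb Z$. Put $w_{1,1}=\lfloor\lambda_c/s_1\rfloor$ and subtract $\eta_1w_{1,1}$ from $\lambda_c$, leaving a remainder of size at most $s_1$. For $\kappa=2,\dots,K$, apply (17) to the remainder divided by $\eta_\kappa$, and subtract $\eta_\kappa\sum_{k\le\kappa}\theta_kw_{\kappa,k}$. The new remainder has size at most $s_\kappa/3$. Define
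$$z_k=\sum_{\kappa\ge k}\eta_\kappa w_{\kappa,k},\qquad\alpha_i(\lambda_c)=\sum_{k=1}^Ki^{k-1}z_k\in\Lambda_c.$$
Then $|\lambda_c-\sum_k\theta_kz_k|\le s_K/3$, and $|z_k|\lesssim s_{k-1}$ for $k\ge2$. The labeling is shift invariant. It is injective because the labels determine $z$ through a Vandermonde system, and $z$ determines $\lambda_c$.

From $\kappa<K$ labels, solve the Vandermonde system for $\hat z_1,\dots,\hat z_\kappa$, neglecting the other terms, and output $\sum_{k\le\kappa}\theta_k\hat z_k$. As in Section III, the weights sum to one. The error is $\lesssim s_\kappa$, so $d_a\lesssim p^K$.

Layer $\kappa\ge2$ contributes to $\alpha_i$ the number $\eta_\kappa$ times a single integer of size $\lesssim T_\kappa$. Hence $\alpha_i\bmod s_1$ takes $\lesssim\prod_{\kappa\ge2}T_\kappa=q^{1-H_K}$ values. By (3), $2^{2(h(X)-\tilde R_i)}\gtrsim p^{H_K}$. Rescaling completes the proof. ∎

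For a unit-variance Gaussian source, this exponent is optimal among all codes at high rate. Tian, Mohajer and Diggavi [11] consider codes of rate $R$ per description with distortion at most $D_\kappa$ from any $\kappa$ descriptions, where $1=D_0\ge D_1\ge\dots\ge D_K$. They prove that
$$R\ge\sum_{\kappa=1}^K\frac1{2\kappa}\log_2\frac{D_{\kappa-1}}{D_\kappa}-1.48.$$
After time sharing over permutations, we may take $R=R^*/K$ and $D_\kappa=Cd_ap^{\kappa-K}$. If $D_1\le1$, this gives $d_a\gtrsim p^{K-H_K}\Delta$. Otherwise $d_a\gtrsim p^{K-1}$, which implies the same bound for large $R^*$.

## VI. Results

The first case in which unequal indices are necessary is $K=4$. Let $\Lambda_c=\mathbb Z$ and $p_i=M^{-2}$ for an integer $M\ge2$. Write $\lambda_c=M^2w_1+Mw_2+w_3$ with $0\le w_2,w_3<M$, and set
$$\alpha_1=\alpha_2=M^2w_1,\qquad\alpha_3=M^2(w_1+w_2),\qquad\alpha_4=M^2(w_1-w_2)+Mw_3.$$
The indices are $(M^2,M^2,M^2,M)$, and the receivers work as follows.

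- A single label has error $O(M^3)$.
- A pair has error $O(M^2)$. It outputs the common label $\alpha_1=\alpha_2$ if available, and $(\alpha_3+\alpha_4)/2$ otherwise.
- A triple has error $O(M)$. It always holds the common label, and outputs $\alpha_1+(\alpha_3-\alpha_1)/M$ or $\alpha_1-(\alpha_4-\alpha_1)/M$.

Thus $d_a=O(1)$, while $\Delta=M^{7/2}$, so the exponent is $7/4$. By Theorem V.2, no design with four equal indices exceeds $5/3$, in any fixed dimension.

Table I compares the exponents. Its first row is obtained by inserting (13) of [1] into (12) of [1], where the coefficient $\hat\beta$ is of order $p$.

**Table I.** The exponent $E$ in $d_a\asymp p^E\Delta$.

| $K$ | 2 | 3 | 4 | 9 | 16 | 100 |
|---|---|---|---|---|---|---|
| Design of [1] | 0.5 | 0.667 | 0.75 | 0.889 | 0.938 | 0.99 |
| Best equal indices, $K-\Psi_K$ | 0.5 | 1 | 1.667 | 5.25 | 10.833 | 86.357 |
| Best aligned design, $E_K$ | 0.5 | 1 | 1.75 | 5.444 | 11.125 | 87.15 |
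| Nonuniform labeling with entropies (3), $K-H_K$ | 0.5 | 1.167 | 1.917 | 6.171 | 12.619 | 94.813 |

These exponents describe fixed $K$ and $\Lambda$ as $p\to0$, and we have not optimized the multiplicative constants. We do not know whether rotated sublattices can realize any of the margin $1/(2\sqrt K)$ in Theorem V.2. Matrix-valued weights and loss probabilities of different orders are not covered.
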